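# A short proof that quadratically constrained quadratic programs are generalized copositive programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer and Dong proved that a quadratically constrained quadratic program with a nonempty, bounded feasible set is equivalent to a linear program over a generalized completely positive cone. The cone may be built from second-order cones, or from a semidefinite cone and an orthant. We give a short, self-contained proof of both statements from one inequality. The resulting programs have two equality constraints, use cones no larger than the original ones, and remain exact when the feasible set is empty or unbounded.

*Keywords:* Copositive programming; Completely positive cones; Nonconvex quadratic constraints

## 1. Introduction

This note concerns the quadratically constrained quadratic program (QCQP)

$$\inf_{x\in\Re^n}\big\{\langle x,Qx\rangle+2\langle q,x\rangle \;\big|\; \langle x,Q^jx\rangle+2\langle q^j,x\rangle\le\chi^j\quad(j=1,\dots,r)\big\}, \tag{1}$$

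whose matrices are symmetric and possibly indefinite. We write $F$ for its feasible set. The objective is linear in the pair $(x,xx^T)$, so (1) becomes a convex problem once we can describe

$$\mathcal H(F):=\operatorname{conv}\{(x,xx^T)\mid x\in F\}.$$

Burer [5] used completely positive matrices for this purpose when the constraints are linear or binary. In [6], he passed from the nonnegative orthant to a closed convex cone $\mathcal K$ and its *generalized completely positive* (GCP) cone $\mathcal C(\mathcal K):=\operatorname{cl\,conv}\{zz^T\mid z\in\mathcal K\}$. Burer and Dong [8] then reached general quadratic constraints. For nonempty, bounded $F$, they showed that (1) is equivalent to a linear program over $\mathcal C(\Re_+\times\mathcal K)$, where $\mathcal K$ is either a product of $r+1$ second-order cones or $\mathcal S^{n+1}_+\times\Re^{r+1}_+$. In each case they rewrite (1) so that a general lifting theorem, [6, Theorem 3], applies.

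Later work reorganized and extended that lifting theorem. Arima, Kim and Kojima [2] and Kim, Kojima and Toh [9] explain it through hierarchies of copositive constraints and faces of cones. Prasad and Hanasusanto [12] give another extension. Closest to this note is the work of Bai, Mitchell and Pang [4], who already treat QCQPs without boundedness. They first reduce to a single nonconvex constraint and then apply a generalization of Burer's theorem. Each of these lifting theorems needs a hypothesis, and a separate argument, to control the rank-one terms whose homogenizing coordinate is zero.

We prove both representations of [8] without such a theorem. We choose coordinates so that

$$\|x\|^2\le ab$$

holds on the whole cone $\mathcal K$, where $a$ is the homogenizing coordinate and $b$ stands for $\|x\|^2$. This inequality does three jobs. It lets us recover all constraints at once from a vanishing sum of nonnegative numbers. Its equality case is the only nonconvex condition needed. Finally, it forces $x=0$ when $a=0$, so there are no recession directions to analyze.

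The individual ingredients are not new. Arguing term by term in a rank-one decomposition goes back at least to [5], and merging constraints into one copositive equation appears in [3,10]. Reduction to one reverse convex constraint is classical [15], and Burer [7] uses the lifting $b=\|x\|^2$ for ball constraints. The eigenvalue shift in Section 2 is taken from [8], and Section 3 starts from Shor's relaxation [13]. Our contribution is to combine them into one short argument that serves both cones.

### 1.1. Notation and terminology

We write $\mathcal S^d$ for the symmetric $d\times d$ matrices, $\mathcal S^d_+$ for the positive semidefinite ones, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. The second-order cone and its rotated form are

$$\begin{aligned}
\operatorname{SOC}(m+1)&:=\{(t;v)\in\Re\times\Re^{m}\mid \|v\|\le t\},\\
\operatorname{RSOC}(m+2)&:=\{(a;b;u)\in\Re_+\times\Re_+\times\Re^m\mid \|u\|^2\le ab\}.
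\end{aligned}$$

Since $(a+b)^2-(a-b)^2=4ab$, the invertible linear map

$$(a;b;u)\mapsto(a+b;\,a-b;\,2u) \tag{2}$$

carries $\operatorname{RSOC}(m+2)$ onto $\operatorname{SOC}(m+2)$; see also [1]. As in [8], a cone of matrices is regarded as a cone of vectors by stacking columns.

For a closed convex cone $\mathcal K$, every element of $\mathcal C(\mathcal K)$ is a finite sum of matrices $zz^T$ with $z\in\mathcal K$ (cf. [14]). Indeed, these sums form the cone generated by $\operatorname{conv}\{zz^T\mid z\in\mathcal K,\ \|z\|=1\}$. That set is compact and consists of matrices of trace one, so the cone it generates is already closed.

We say that a conic program *represents* (1) if some linear map $Z\mapsto(x,X)$ sends its feasible set onto $\mathcal H(F)$ and its objective equals $\langle Q,X\rangle+2\langle q,x\rangle$. A linear function has the same infimum over a set as over its convex hull, so the two problems then have the same value, possibly $\pm\infty$. Moreover, a convex combination with positive weights is optimal exactly when all its terms are. Hence one problem attains its value if and only if the other does, and an optimal $Z$ yields a convex combination $x$ of optimal solutions of (1). For bounded $F$, the set $\mathcal H(F)$ is compact and so equals the closed hull used in [8].

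### 1.2. Key result

Both representations will follow from the next theorem.

**Theorem 1.** *Let $\mathcal K\subseteq\Re^d$ be a closed convex cone, let $A$ be a matrix with $d$ columns, and let $a,b\in\Re$ and $x\in\Re^n$ be linear functions of $z\in\Re^d$. Suppose that*

(i) *$(a;b;x)\in\operatorname{RSOC}(n+2)$ for every $z\in\mathcal K$;*

(ii) *$F=\{x\mid z\in\mathcal K,\ Az=0,\ a=1,\ b=\|x\|^2\}$.*

*Define $E,G,H\in\mathcal S^d$ by the quadratic forms*

$$\langle z,Ez\rangle=a^2,\qquad \langle z,Gz\rangle=ab-\|x\|^2+\|Az\|^2,\qquad \langle z,Hz\rangle=\langle x,Qx\rangle+2a\langle q,x\rangle .$$

*Then (1) is represented by*

$$\inf\big\{\langle H,Z\rangle\;\big|\; Z\in\mathcal C(\mathcal K),\ \ \langle E,Z\rangle=1,\ \ \langle G,Z\rangle=0\big\}. \tag{3}$$

**Proof.** The pair $(ax,xx^T)$ is homogeneous quadratic in $z$, so it equals $\pi(zz^T)$ for a linear map $\pi$ on $\mathcal S^d$. By the definition of $H$, the objective of (3) is the required linear function of $\pi(Z)$. It remains to identify the image of the feasible set.

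For $x\in F$, take $z$ as in (ii). Then $zz^T$ is feasible for (3) and $\pi(zz^T)=(x,xx^T)$. By convexity, the image contains $\mathcal H(F)$.

Conversely, let $Z=\sum_k z^k(z^k)^T$ be feasible, with $z^k\in\mathcal K$, and let $a_k,b_k,x^k$ be the values of $a,b,x$ at $z^k$. Then

$$0=\langle G,Z\rangle=\sum_k\big(a_kb_k-\|x^k\|^2\big)+\sum_k\|Az^k\|^2 .$$

By (i), every summand is nonnegative, so $\|x^k\|^2=a_kb_k$ and $Az^k=0$ for all $k$. If $a_k=0$, then $x^k=0$ and the term contributes nothing to $\pi(Z)$. If $a_k>0$, then $z^k/a_k$ meets the conditions in (ii), so $y^k:=x^k/a_k\in F$. Therefore

$$\pi(Z)=\sum_{k:\,a_k>0}a_k^2\,\big(y^k,\ y^k(y^k)^T\big),\qquad \sum_k a_k^2=\langle E,Z\rangle=1,$$

and $\pi(Z)\in\mathcal H(F)$. □

## 2. The second-order cone representation

For each $j$, choose $\lambda^j$ with $Q^j+\lambda^jI\succeq0$, and factor $Q^j+\lambda^jI=(R^j)^TR^j$ with $R^j\in\Re^{m_j\times n}$. Any $m_j\ge\operatorname{rank}(Q^j+\lambda^jI)$ is possible, since zero rows may be added. Set

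$$\mathcal K:=\operatorname{RSOC}(n+2)\times\operatorname{RSOC}(m_1+2)\times\cdots\times\operatorname{RSOC}(m_r+2).$$

Write $z=(a;b;x;z^1;\dots;z^r)$, and let $Az=0$ be the system

$$z^j=\big(a;\ \ \chi^ja-2\langle q^j,x\rangle+\lambda^jb;\ \ R^jx\big)\qquad(j=1,\dots,r).$$

**Proposition 1.** *These data satisfy (i) and (ii).*

**Proof.** Condition (i) is membership in the first factor of $\mathcal K$. For (ii), take any $x$, put $a=1$ and $b=\|x\|^2$, and let $Az=0$ determine the rest of $z$. Then $(a;b;x)$ lies in the first factor, and $z^j$ lies in its factor exactly when

$$\|R^jx\|^2\le\chi^j-2\langle q^j,x\rangle+\lambda^j\|x\|^2 .$$

As $\|R^jx\|^2=\langle x,Q^jx\rangle+\lambda^j\|x\|^2$, this is the $j$th constraint of (1). □

Conditions (i) and (ii) survive an invertible linear change of the variable $z$. Applying (2) to each factor and then using Theorem 1 gives the first representation.

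**Corollary 1.** *Problem (1) is represented by a linear program with two equality constraints over $\mathcal C(\mathcal K)$, where $\mathcal K$ is a product of $r+1$ second-order cones of total dimension $n+2(r+1)+\sum_j m_j$. One may take $m_j=\operatorname{rank}(Q^j+\lambda^jI)$.*

This contains [8, Corollary 1]. That result uses the block-diagonal matrices $P^j=\operatorname{Diag}(Q^j+\lambda^jI,\lambda^j)\succeq0$, and the admissible choice $m_j=\operatorname{rank}(P^j)$ gives exactly its cone $\mathcal K$. Its extra factor $\Re_+$ can be added as a coordinate on which $a,b,x$ and $Az$ do not depend, which preserves (i) and (ii). Our two equations replace its $4(r+1)+2\sum_j\operatorname{rank}(P^j)$.

## 3. The semidefinite representation

Now set $\mathcal K:=\mathcal S^{n+1}_+\times\Re^r_+$, and write

$$z=\left(\begin{pmatrix}a&x^T\\x&X\end{pmatrix},\ s\right),\qquad b:=\operatorname{trace}(X).$$

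Let $Az=0$ be the system

$$\langle Q^j,X\rangle+2\langle q^j,x\rangle+s_j=\chi^ja\qquad(j=1,\dots,r).$$

**Proposition 2.** *These data satisfy (i) and (ii).*

**Proof.** On $\mathcal K$ we have $a,b\ge0$, and summing the inequalities $x_i^2\le aX_{ii}$ gives (i). For (ii), the conditions $z\in\mathcal K$, $a=1$ and $b=\|x\|^2$ say that $s\ge0$ and that $X-xx^T$ is positive semidefinite with trace zero. Equivalently, $s\ge0$ and $X=xx^T$. The system $Az=0$ then consists of the constraints of (1) with slacks $s$. □

Theorem 1 now gives the second representation.

**Corollary 2.** *Problem (1) is represented by a linear program with two equality constraints over $\mathcal C(\mathcal K)$, where $\mathcal K=\mathcal S^{n+1}_+\times\Re^r_+$. With columns stacked, $\mathcal K$ lies in a space of dimension $(n+1)^2+r$.*

Adding two unused nonnegative coordinates produces the cone $\mathcal C(\Re_+\times\mathcal S^{n+1}_+\times\Re^{r+1}_+)$ of [8, Corollary 2]. So that result follows as well, with two equations in place of $(n+1)^2+2(r+2)$.

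## 4. Additional remarks

The proof in [8] scales $F$ into the unit ball and then lifts it to a sphere or bounds a trace. The theorem it invokes examines a rank-one decomposition in three steps. It transfers the linear equations to each term, controls the terms with $a=0$ as recession directions, and only then transfers the quadratic equations. The order matters, because the quadratics are assumed to have a sign only on the affine slice. Here the scaling, the sphere and the trace bound are absent. Since $ab-\|x\|^2$ has a sign on all of $\mathcal K$, one vanishing sum replaces the three steps.

Merging the constraints into a copositive equation would not be enough by itself. For example, the form $ax$ is nonnegative on $\Re^2_+$, and its only zero with $a=1$ is $x=0$. Yet $\operatorname{Diag}(1,t)\in\mathcal C(\Re^2_+)$ satisfies both linearized equations for every $t\ge0$. Minimizing $-x^2$ therefore gives $-\infty$ after lifting, instead of $0$. This is why the general theorems impose conditions at infinity, such as Condition II$_0$ in [9] or the copositivity hypothesis of [4, Theorem 4] (see also [11, Lemma 3]). Under (i), such terms are invisible to every objective of (1).

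We have not reproved those general lifting theorems, which also apply to other formulations. The argument above shows that the two representations of [8] do not need them.
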